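# How the number of visit spacings limits covariance estimation for equally spaced longitudinal or functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of a covariance surface is considered when each of $n$ subjects is measured, with noise, at no more than $N$ equally spaced times. Starting times are arbitrary, and the spacing takes one of $K$ values. The trajectories are Gaussian, not necessarily stationary, and their mean and covariance have two bounded continuous derivatives. For fixed $\rho>0$, large $N$, $n\ge N^{4+\rho}$ and $K\le\frac14\sqrt{\log_2N}$, the smallest worst-case integrated squared error over all such plans and all estimators is $2^{-K}N^{-4}$, up to powers of $K$. Smoothers that are linear in the raw covariances cannot improve on the order $(KN)^{-4}$. For typical spacings the exponential gain saturates. If the sampling rates are drawn uniformly from $[N/2,N]$, with $N$ large, $2\le K\le N$ and $n\ge N^6$, then with probability at least $1-2^{-K}-3N^{-1/2}$ the minimax risk is of order
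$$N^{-4}\exp\Big\{-\Theta\Big(\sqrt{\log N\,\log(1+K^2/\log N)}\Big)\Big\}.$$

*AMS subject classification:* 62G08; 62C20; 62R10

*Keywords:* Aliasing; Covariance; Functional data; Longitudinal data; Minimax lower bound; Sampling plan

## 1. Introduction

Many longitudinal studies examine each subject at regular intervals, and many instruments record each curve at a constant rate. The first observation time may vary freely between subjects. The spacing is set by a protocol, a centre or a machine, and takes only a few values. The pooled observation times can then fill the study period, but the within-subject pairs of times lie on finitely many lines parallel to the diagonal. This paper asks how well the covariance surface can be recovered from such data.

Yao [14] derived normal limits for kernel estimators of a twice differentiable covariance surface under random design. With $n$ subjects and about $N$ observations each, the resulting squared error is of order $(nN^2)^{-2/3}$. Section 4 of that paper suggests that the theory also covers independent and identically distributed vectors of equally spaced times. Later work has treated the designs on either side of this one. For independent times, Li and Hsing [9] and Zhang and Wang [15] obtained rates from sparse to dense sampling, and Yan and Yao [13] gave a matching lower bound over classes defined by $L^2$ approximation. For a common grid, Cai and Yuan [2] found the minimax rate for the mean, and Berger and Holzmann [1] found it for the covariance in the supremum norm. At our smoothness the squared discretization error on a common grid is $N^{-4}$.

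That irregular or multirate sampling reduces aliasing is an old idea. It appears in alias-free sampling of stationary processes [11], coprime sampling [12], sparse Fourier algorithms [6] and approximation from several lattices [7]. We are not aware of earlier results that determine how the minimax risk for a covariance surface depends on the number $K$ of spacings.

The contribution of this paper is to determine that dependence for Gaussian trajectories whose mean and covariance have two bounded continuous derivatives. There are two main findings.

First, each additional spacing essentially halves the integrated risk. For large $N$, $n\ge N^{4+\rho}$ and $K\le\frac14\sqrt{\log_2N}$, the minimax risk of the best plan lies between constant multiples of
$$K^{-5}2^{-K}N^{-4}\qquad\text{and}\qquad K^{4}2^{-K}N^{-4}$$
(Corollary 1). There are at most $KN$ observed lags, which would suggest a risk of order $(KN)^{-4}$. That order is indeed a lower bound for linear smoothers and for worst-case pointwise estimation. The exponential gain comes from the positive definiteness of the covariance.

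Second, for all but a small fraction of the choices of spacings, the halving stops when $K$ is of order $\sqrt{\log N}$. For sampling rates drawn uniformly from $[N/2,N]$, with $N$ large, $2\le K\le N$ and $n\ge N^6$, the logarithm of the gain over $N^{-4}$ is with high probability of order
$$\Gamma=\Gamma(K,N)=\sqrt{\log N\,\log(1+K^2/\log N)}\tag{1}$$
(Corollary 2). As a consequence, when $n\asymp N^{4+\rho}$ with $\rho$ small, the number of random spacings needed to reach the order $(nN^2)^{-2/3}$ in integrated risk is $N^{\Theta(\rho^2)}$. Linear smoothers need at least of order $N^{\rho/6}$ spacings.

Several tools are borrowed. Bounding a squared error through its factorization norm follows Heiman et al. [5] on deterministic matrix completion. The weight to which we apply this bound is a variant of a Riesz product [16]. The saturation was suggested by the analogous fact that kernels of random sparse matrices contain compressible vectors [4], although the construction here is different.

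Section 2 gives general lower and upper bounds, and Section 3 applies them to obtain the two findings. Pointwise and linear estimation are treated in Section 4. Limitations and open questions are discussed in Section 5.

## 2. General risk bounds for equally spaced design

The data are the times $T_{ij}\in[0,1]$ and the measurements
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i.$$
Let $\mathcal C$ be the class of twice continuously differentiable covariance functions on $[0,1]^2$ whose partial derivatives of orders $0,1,2$ are bounded by one in absolute value. Fix an integer $N\ge2$ and a vector of sampling rates $a=(a_1,\dots,a_K)\in(0,\infty)^K$. We assume the following.

**(A1)** The $X_i$ are i.i.d. Gaussian processes with covariance $C\in\mathcal C$ and a twice continuously differentiable mean satisfying $|\mu|,|\mu'|,|\mu''|\le1$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\le1$. The processes, the errors and the times are mutually independent.

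**(A2)** For each $i$ we have $N_i\le N$, and there is an index $k_i$ such that $T_{i,j+1}-T_{ij}=1/a_{k_i}$ for all $j<N_i$.

A *plan* is any joint law of the times that satisfies (A2). This includes the intermediate design of [14, Section 4] whenever its spacing takes $K$ values. Define
$$R(a)=\inf_{\text{plans}}\ \inf_{\widehat C}\ \sup_{\mu,C}\ E\int_0^1\!\!\int_0^1\{\widehat C(s,t)-C(s,t)\}^2\,ds\,dt.$$
All bounds below hold whether or not $\sigma$ is known. Every within-subject lag belongs to
$$\Lambda=\{j/a_k:\ 0\le j<N,\ 1\le k\le K\}.$$

We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$, and $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. Let $\mathbf e(x)=e^{2\pi ix}$ and $\hat g(\omega)=\int g(u)\mathbf e(-\omega u)\,du$.

### 2.1. Lower bounds

The lower bounds in this subsection come from pairs of stationary covariances that produce the same law of the data.

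**Lemma 1.** *Let $g\ne0$ be real and continuous, supported in $[1/4,3/4]$, and zero on $\Lambda$. Suppose $W(g)=\int(1+\omega^2)|\hat g(\omega)|\,d\omega<\infty$. Then, for every $n$,*
$$R(a)\gtrsim\|g\|_2^2/W(g)^2.$$
*Moreover, under every plan, every estimator of $C(s,t)$ has worst-case mean squared error $\gtrsim g(|s-t|)^2/W(g)^2$.*

**Proof.** Take the positive and negative parts of the even function $\operatorname{Re}\hat g$, and put
$$c_\pm(u)=\frac1{4\pi^2W(g)}\int(\operatorname{Re}\hat g)_\pm(\omega)\,\mathbf e(\omega u)\,d\omega.$$
Both $C_\pm(s,t)=c_\pm(s-t)$ belong to $\mathcal C$, and
$$C_+(s,t)-C_-(s,t)=\frac{g(|s-t|)}{8\pi^2W(g)}.$$
This difference vanishes at every observed lag, including zero. With $\mu=0$ the two Gaussian models therefore give the same law of the data. Under one of them the risk is at least a quarter of the squared distance between $C_+$ and $C_-$, for either loss. Finally, $\iint g(|s-t|)^2\,ds\,dt\ge\|g\|_2^2/2$. □

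**Theorem 1.** *Under (A1) and (A2), for every $n$, $K$ and $a$,*
$$R(a)\gtrsim N^{-4}K^{-5}\max(2^{-K},N^{-1}).$$

**Proof.** A rate $a_k>4N$ produces only lags below $1/4$, and for such $k$ we put $a_k'=4N$. For the other $k$, let $a_k'$ be an integer multiple of $a_k$ in $[4N,8N]$.

Let $q=K+3$, and let $w$ be the convolution of $\mathbf 1_{[3/8,5/8]}$ with $q$ uniform densities on $[-1/(16q),1/(16q)]$. Then $w$ is supported in $[1/4,3/4]$, equals one on $I=[7/16,9/16]$, and satisfies $|\hat w(v)|\le(3q/|v|)^q$. The function
$$g=wp,\qquad p(u)=\prod_{k=1}^K\sin(\pi a_k'u),$$
vanishes on $\Lambda$.

The nonnegative function $-\log\sin^2(\pi a_k'u)$ has mean $\log4$ over a period. Since $I$ is at least one period long, its mean over $I$ is at most $2\log 4$. Jensen's inequality gives $\|g\|_2^2\ge16^{-K}/8$.

The function $p$ is a combination of at most $2^K$ exponentials $\mathbf e(xu)$ with $|x|\le4KN$, and the absolute values of its coefficients sum to at most one. Let $\mathcal E$ be the set of points within distance $24q$ of these frequencies. Then $|\mathcal E|\lesssim K\min(2^K,N)$. By the Cauchy–Schwarz inequality and Plancherel's identity,
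$$\int_{\mathcal E}(1+\omega^2)|\hat g|\lesssim(KN)^2|\mathcal E|^{1/2}\|g\|_2.$$
On the complement,
$$\int_{\mathcal E^c}(1+\omega^2)|\hat g|\lesssim(KN)^2\int_{24q}^\infty v^2(3q/v)^q\,dv\lesssim(KN)^2q^38^{-K}\lesssim(KN)^2\|g\|_2.$$
Hence $W(g)^2\lesssim(KN)^4K\min(2^K,N)\|g\|_2^2$, and Lemma 1 applies. □

For most rate vectors the factor $2^{-K}$ can be improved considerably when $K$ is large. The reason is that no lag in $[1/4,3/4]$ is close to many of the $K$ progressions at once, so an inclusion–exclusion formula terminates early.

**Theorem 2.** *Assume (A1) and (A2), and let $1\le d\le K\le N$ be integers. Let $a$ be uniformly distributed on a product of intervals in $(0,\infty)$, each of length at least one. With probability at least $1-1/N$, for every $n$,*
$$R(a)\gtrsim N^{-4-12/d}K^{-6}(eK/d)^{-2d}.$$

**Proof.** Fix a smooth even function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\hat\psi\ge0$. A normalized self-convolution of an even bump has these properties. Let $M=512KN^{3/d}$. Only indices in $\mathcal K=\{k:1\le a_k\le4N\}$ can produce lags in $[1/4,3/4]$. For $k\in\mathcal K$ define
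$$\phi_k(u)=\sum_{j\in\mathbb Z}\psi\{M(a_ku-j)\}=\sum_{m\in\mathbb Z}M^{-1}\hat\psi(m/M)\,\mathbf e(ma_ku).$$
This function equals one on $a_k^{-1}\mathbb Z$ and vanishes when $\|a_ku\|_{\mathbb Z}\ge1/M$. It is the Fourier transform of a symmetric probability measure with variance $|\phi_k''(0)|/(4\pi^2)\lesssim(MN)^2$.

Let $w$ now be a fixed smooth function supported in $[1/4,3/4]$ and equal to one on $[3/8,5/8]$. Then
$$g=w\prod_{k\in\mathcal K}(1-\phi_k)$$
vanishes on $\Lambda$. The subset of $[0,1]$ on which some $\phi_k$ is nonzero has measure at most $4K/M\le1/128$. Thus $\|g\|_2^2\ge1/8$.

Choose at most $2MN$ grid points in $[1/4,3/4]$ so that every point of this interval is within $1/(4MN)$ of one of them. If $d+1$ of the $\phi_k$ are nonzero at a common point of the interval, then $\|a_ku\|_{\mathbb Z}\le2/M$ for those indices at some grid point $u$. For fixed $u$, the variables $a_ku$ are independent and uniform on intervals of length at least $1/4$. Each of these inequalities therefore has probability at most $16/M$. The probability of such an overlap is at most
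$$2MN(16K/M)^{d+1}=32KN\cdot32^{-d}N^{-3}\le1/N.$$

When there is no such overlap,
$$g=\sum_{S\subseteq\mathcal K,\ |S|\le d}(-1)^{|S|}\,w\prod_{k\in S}\phi_k.$$
There are at most $(eK/d)^d$ terms. Each product $\prod_{k\in S}\phi_k$ is the Fourier transform of a symmetric probability measure with variance $\lesssim d(MN)^2$. Therefore $W(g)\lesssim d(MN)^2(eK/d)^d$, and the result follows from Lemma 1 and $d\le K$. □

### 2.2. An upper bound

Let $a\in[N/2,N]^K$ and $\tau_k=N/a_k\in[1,2]$. Choose integers $d,L\ge1$ such that
$$dL\le K,\qquad Q^{16d}\le N,\qquad\text{where }Q=(L+1)^d.\tag{2}$$
In particular, $2^d\le Q\le2^K$ and $N\ge2^{16}$.

Divide $\{1,\dots,dL\}$ into consecutive blocks $B_1,\dots,B_d$ of size $L$. Let $\mathcal M$ be the set of $m\in\mathbb Z^K$ with all $|m_k|<Q^2$ that have at most one nonzero coordinate in each block and none outside the blocks. Put $J=A\log Q$, where $A\ge3$ is an absolute constant fixed in Lemma 3. The conditions on the rates are as follows.

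**(B1)** $|m\cdot a-m'\cdot a|\ge1$ for distinct $m,m'\in\mathcal M$.

**(B2)** Every $x\in[0,2]$ is within $1/Q$ of $m\cdot\tau$ for some $m\in\mathbb Z^K$ with $\sum_k|m_k|\le J$.

We use the factorization norm of a function $H$ on $\mathbb R^2$,
$$\gamma(H)=\inf\Big\{\sup_s\|\xi(s)\|\,\sup_t\|\tilde\xi(t)\|:\ H(s,t)=\langle\xi(s),\tilde\xi(t)\rangle\Big\},$$
where $\xi,\tilde\xi$ are measurable maps into a separable Hilbert space. It dominates the supremum norm and is invariant under translation and transposition. Direct sums and direct integrals give the triangle inequality, including its integral form for jointly measurable representations. Tensor products give $\gamma(H_1H_2)\le\gamma(H_1)\gamma(H_2)$. If $\chi$ is continuous and periodic, then $\gamma\{\chi(s-t)\}$ is at most the sum of the absolute values of its Fourier coefficients.

The next lemma shows that two covariances which nearly agree on the observed lines are close in $L^2$. Time is rescaled to $[0,N]$, and $\operatorname{Av}$ denotes the average over $[0,N]^2$.

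**Lemma 2.** *Assume (2), (B1) and (B2). Let $C_1,C_2\in\mathcal C$ and $G(s,t)=N^2(C_1-C_2)(s/N,t/N)$. Suppose that $|G|\le\eta$ on*
$$\mathcal L=\{(s,t)\in[1,N-1]^2:\ s-t\in\tau_k\mathbb Z\setminus\{0\}\text{ for some }k\}.$$
*Then $\operatorname{Av}(G^2)\lesssim J^4(Q^{-1}+2^d\eta^2)$.*

**Proof.** The function $G$ is symmetric, and its second derivatives are bounded by two. Every point of $[1,N-1]^2$ is within bounded distance of two points of $\mathcal L$ that share its second coordinate and are $\tau_1$ apart. The mean value theorem bounds $|G|$ and $|G_s|$ at that point by a multiple of $1+\eta$. Symmetry and Taylor's formula then give
$$|G|+|\nabla G|\lesssim1+\eta\quad\text{on }[0,N]^2.$$
This proves the lemma if $\eta>1$. We may thus assume that $\eta\le1$, so that $G$ is bounded and Lipschitz with absolute constants. Put $\zeta=\eta+1/Q$.

For $C\in\mathcal C$, the mixed derivative $\partial_s\partial_tC$ is a limit of covariances of difference quotients. It is therefore a continuous positive semidefinite kernel, with diagonal at most one. Hence
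$$G_{st}(s,t)=\langle\xi(s),\tilde\xi(t)\rangle,\qquad\|\xi\|^2,\|\tilde\xi\|^2\le2.\tag{3}$$
Extend $\xi$ and $\tilde\xi$ by zero outside $[0,N]$.

*Step 1: $G$ is close to a function of small factorization norm.* Let $\Omega_r=\{(s,t)\in[r,N-r]^2:|s-t|\ge r\}$, and define the seminorm
$$[H]_r=\inf_{H^\circ}\Big\{\gamma(H^\circ)+\zeta^{-1}\sup_{\Omega_r}|H-H^\circ|\Big\}.$$
Here $H^\circ$ ranges over real functions on $\mathbb R^2$, and a supremum over the empty set is zero. This seminorm is nonincreasing in $r$, and $[H(\cdot+x,\cdot)]_{r+|x|}\le[H]_r$. From now on let $r=2J+10$. We show that
$$[G]_r\lesssim J^2.\tag{4}$$

Write $D_x(s,t)=G(s+x,t)-G(s,t)$. Fix $\tau=\tau_k$, and let $\{v\}_\tau\in[0,\tau)$ be the residue of $v$ modulo $\tau$. For $(s,t)\in\Omega_{10}$ and $0\le z\le1/Q$, put $t'=t+\{s-t+z\}_\tau$. Both $(s+z,t')$ and $(s+\tau+z,t')$ lie in $\mathcal L$, so $|D_\tau(s,t')|\lesssim\zeta$. Integrating $G_{st}$ over $[s,s+\tau]\times[t,t']$ and averaging over $z$ gives
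$$D_\tau(s,t)=-\int_0^\tau\!\!\int_0^\tau\chi_y(s-t)\,G_{st}(s+x,t+y)\,dx\,dy+O(\zeta),$$
where
$$\chi_y(u)=Q\int_0^{1/Q}\mathbf 1\big(y<\{u+z\}_\tau\big)\,dz.$$
The function $\chi_y$ is a moving average of the indicator of an arc. Its $m$th Fourier coefficient is $O\{\min(1,|m|^{-1},Qm^{-2})\}$, so the coefficients have absolute sum $O(\log Q)$. By (3), $[D_{\tau_k}]_{10}\lesssim J$ for every $k$.

Given $x\in[0,2]$, take $m$ from (B2). On $\Omega_r$ we have $D_x=D_{m\cdot\tau}+O(1/Q)$. The function $D_{m\cdot\tau}$ is a telescoping sum of at most $J$ translates of the functions $\pm D_{\tau_k}$, each shifted by at most $2J$. Hence $[D_x]_r\lesssim J^2$. Averaging over $x$ by means of uniformly convergent Riemann sums yields
$$[G-\bar G]_r\lesssim J^2,\qquad\text{where }\bar G(s,t)=\frac1{\tau_1}\int_0^{\tau_1}G(s+x,t)\,dx.\tag{5}$$

Next let $Z$ be uniform on $[0,\tau_1)$, and let $s_Z$ be the smallest point of $Z+\tau_1\mathbb Z$ that is at least $s$. Then $s_Z-s$ is uniform on $[0,\tau_1)$. For $(s,t)\in\Omega_{10}$ we have $(s_Z,t_Z)\in\mathcal L$, and by (3),
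$$G(s_Z,t_Z)-G(s_Z,t)-G(s,t_Z)+G(s,t)=\Big\langle\int_s^{s_Z}\xi,\ \int_t^{t_Z}\tilde\xi\Big\rangle.$$
The right side has factorization norm at most eight. Taking expectations over $Z$ gives $[G-\bar G-\bar G^T]_r\le9$, where $H^T(s,t)=H(t,s)$. Now (4) follows from (5) and the identity
$$G=(G-\bar G)+(G-\bar G)^T-(G-\bar G-\bar G^T).$$

Choose $G^\circ$ with $\gamma(G^\circ)\lesssim J^2$ and $|G-G^\circ|\lesssim J^2\zeta$ on $\Omega_r$, and put $F=(G^\circ)^2$. Then $\gamma(F)\lesssim J^4$. Since $G$ is Lipschitz and $|G|\le\eta$ on $\mathcal L$,
$$F(s,t)\lesssim J^4\zeta^2+\sin^2\{\pi(s-t)/\tau_k\}\quad\text{on }\Omega_r,\text{ for every }k.\tag{6}$$

*Step 2: a product weight.* For any $P(u)=\sum_{m\in\mathcal M}p_m\,\mathbf e\{(m\cdot a)u/N\}$ and any $H$,
$$\big|\operatorname{Av}\{H(s,t)P(s-t)\}\big|\lesssim\gamma(H)\max_m|p_m|.\tag{7}$$
To see this, let $f$ be a Hilbert-space-valued function supported in $[0,1]$. We have
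$$\|\hat f(x)\|^2\lesssim\int_{x-1/2}^{x+1/2}\big(\|\hat f\|^2+\|(\hat f)'\|^2\big).$$
By (B1) and Plancherel's identity, $\sum_{m\in\mathcal M}\|\hat f(-m\cdot a)\|^2\lesssim\int\|f\|^2$. Apply this to the two factors of $H$, rescaled to $[0,1]$. The Cauchy–Schwarz inequality then gives (7).

Let $\Phi(x)=\sum_{|\nu|<Q^2}(1-|\nu|/Q^2)\mathbf e(\nu x)$ be the Fejér kernel. It satisfies $0\le\Phi\le Q^2$ and $\Phi(x)\sin^2(\pi x)\le Q^{-2}$. With $u=s-t$, define
$$\Psi_j=\frac1{L+1}\sum_{k\in B_j}\Phi(u/\tau_k),\qquad\Psi_S=\prod_{j\in S}\Psi_j,\qquad P=\prod_{j=1}^d(1-\Psi_j).$$
The constant coefficient of $1-\Psi_j$ is $1/(L+1)$, and its other coefficients are no larger in absolute value. All coefficients of $P$ are thus bounded by $1/Q$. Those of $\Psi_S$ are bounded by one. By (7),
$$|\operatorname{Av}(FP)|\lesssim J^4/Q,\qquad\operatorname{Av}(\Psi_S)\lesssim1.\tag{8}$$

Let $S\ne\emptyset$ and pick $j\in S$. By (6), on $\Omega_r$,
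$$F\Psi_S\lesssim J^4\zeta^2\Psi_S+Q^{-2}\Psi_{S\setminus\{j\}}.$$
The complement of $\Omega_r$ in $[0,N]^2$ has relative measure $O(J/N)$, and there $F\Psi_S\lesssim J^4Q^{2d}$. Using (8) and (2),
$$\operatorname{Av}(F\Psi_S)\lesssim J^4\zeta^2+Q^{-2}+J^5Q^{2d}/N\lesssim J^4\zeta^2.$$
Expanding $P$, we obtain
$$\operatorname{Av}(F)\le|\operatorname{Av}(FP)|+\sum_{S\ne\emptyset}\operatorname{Av}(F\Psi_S)\lesssim J^4(Q^{-1}+2^d\zeta^2).$$
Finally, $\operatorname{Av}(G^2)\lesssim\operatorname{Av}(F)+J^4\zeta^2+J/N$. Since $2^d\zeta^2\le2^{d+1}\eta^2+2/Q$, the lemma follows. □

**Theorem 3.** *Assume (A1), (A2), (2), (B1) and (B2), with $a\in[N/2,N]^K$ and $K\le N\le n$. Then*
$$R(a)\lesssim(\log Q)^4\Big(\frac1{N^4Q}+2^dv_n\Big),\qquad v_n=\Big(\frac{K\log n}{nN}\Big)^{4/5}+\frac{K\log n}n.$$

**Proof.** As $R(a)\le1$, we may assume $v_n\le1$. Independently for each subject, draw $k_i$ uniformly from $\{1,\dots,K\}$ and $U_i$ uniformly from $[0,1/a_{k_i})$. Observe the subject at all times $U_i+j/a_{k_i}$ in $[0,1)$. There are at most $N$ such times.

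Let $b=\min[\{K\log n/(nN)\}^{1/5},\,1/(2N)]$. A *node* is a triple $(k,s,t)$ with
$$(s,t)\in[b,1-b]^2,\qquad t\in b\mathbb Z,\qquad s-t\in a_k^{-1}\mathbb Z\setminus\{0\}.$$
There are $O(n^3)$ nodes. Subject $i$ *hits* the node if $k_i=k$ and it has a visit $T$ with $|T-t|\le b/2$. This has probability $p=ba_k/K$. Given a hit, $T$ is unique and uniform on that window, and $T+s-t$ is a different visit of the same subject.

For a hit, let $V_{i1}$, $V_{i2}$ and $V_{i3}$ be $p^{-1}$ times, respectively, the measurement at $T+s-t$, the measurement at $T$, and their product. Otherwise set them to zero. Since the window is symmetric, their expectations are $\mu(s)$, $\mu(t)$ and $C(s,t)+\mu(s)\mu(t)$, up to $O(b^2)$.

By (A1), $E|V_{il}|^q\le q!\,c^qp^{1-q}$ for all integers $q\ge2$, with $c$ absolute. Bernstein's inequality, a union bound and integration of the tail give, for the sample means $\bar V_l$,
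$$E\max_{\text{nodes},\,l}|\bar V_l-E\bar V_l|^2\lesssim\theta+\theta^2,\qquad\theta=\frac{K\log n}{nNb}.$$
The choice of $b$ gives $\theta+b^4\lesssim v_n$. At each node, truncate $\bar V_1$ and $\bar V_2$ to $[-1,1]$ and set $\widetilde C=\bar V_3-\bar V_1\bar V_2$. Then $\Delta=\max_{\text{nodes}}|\widetilde C-C|$ satisfies $E\Delta^2\lesssim v_n$.

By the Arzelà–Ascoli theorem, $\mathcal C$ contains a finite $b^2$-net for the supremum norm. Let $\widehat C$ minimize $\max_{\text{nodes}}|\widehat C-\widetilde C|$ over this net. Then $|\widehat C-C|\le2\Delta+b^2$ at all nodes. Every point of $N^{-1}\mathcal L$ lies between two consecutive nodes on its line, so linear interpolation gives $|\widehat C-C|\lesssim\Delta+b^2$ on $N^{-1}\mathcal L$. Apply Lemma 2 to $\widehat C$ and $C$ with $\eta\lesssim N^2(\Delta+b^2)$, divide by $N^4$, and take expectations. □

## 3. Applications to the number of spacings

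We first verify that randomly chosen rates satisfy the conditions of Theorem 3.

**Lemma 3.** *There is an absolute constant $A\ge3$ with the following property. If $K\ge2$, (2) holds and $a$ is uniform on $[N/2,N]^K$, then (B1) and (B2) hold with probability at least $1-2^{-K}-2N^{-1/2}$.*

**Proof.** We have $|\mathcal M|\le(2LQ^2)^d\le Q^{4d}\le N^{1/4}$. For $m\ne m'$, conditioning on all coordinates of $a$ except one where they differ gives $\Pr\{|(m-m')\cdot a|<1\}\le4/N$. So (B1) fails with probability at most $2N^{-1/2}$.

For (B2) we use the Erdős–Turán inequality [8, Chapter 2]. For a probability measure $\lambda$ on $\mathbb R/\mathbb Z$, an arc $I$ and an integer $\nu_0\ge1$, it states that
$$\big|\lambda(I)-|I|\big|\le c_1\Big(\frac1{\nu_0}+\sum_{\nu=1}^{\nu_0}\frac{|\hat\lambda(\nu)|}\nu\Big),$$
with $c_1$ absolute. Take $\nu_0=\lceil8c_1Q\rceil\lesssim2^K$, and condition on $\tau_1$.

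The other $\tau_k$ are independent, with densities at most two on $[1,2]$. Thus $\Pr(\|\nu\tau_k/\tau_1\|_{\mathbb Z}\le c_0)\le8c_0$ for $\nu\ge1$, $k\ge2$ and $0<c_0<1/8$. The probability that this inequality holds for at least half of the indices $k\ge2$ is at most $(32c_0)^{(K-1)/2}$. Choose $c_0$ to be a sufficiently small absolute constant. Then, with probability at least $1-2^{-K}$,
$$\alpha_\nu=\frac1{K-1}\sum_{k=2}^K\cos^2(\pi\nu\tau_k/\tau_1)\le1-2c_0^2\qquad\text{for all }1\le\nu\le\nu_0.$$

Fix such a vector $\tau$. Consider a random walk that at each step picks $k\ge2$ uniformly and moves by $0$, $\tau_k$ or $-\tau_k$ with probabilities $1/2$, $1/4$ and $1/4$. Its position after $J'$ steps, divided by $\tau_1$ and reduced modulo one, has Fourier coefficients $\alpha_\nu^{J'}$. For a suitable $J'\lesssim\log Q$, the Erdős–Turán bound is less than $1/(2Q)$. Every arc of length $1/(2Q)$ then has positive probability.

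It follows that each $x\in[0,2]$ is within $1/Q$ of some $m\cdot\tau$ with $\sum_{k\ge2}|m_k|\le J'$. Necessarily $|m_1|\le2J'+3$, so (B2) holds for a large enough absolute $A$. □

### 3.1. The exponential gain

**Corollary 1.** *Assume (A1) and (A2), and fix $\rho>0$. If $N\ge N_0(\rho)$, $n\ge N^{4+\rho}$ and $1\le K\le\frac14\sqrt{\log_2N}$, then*
$$K^{-5}\,2^{-K}N^{-4}\ \lesssim\ \inf_{a\in(0,\infty)^K}R(a)\ \lesssim\ K^4\,2^{-K}N^{-4}.$$

**Proof.** The lower bound follows from Theorem 1. For the upper bound take $d=K$ and $L=1$, so that $Q=2^K$ and (2) holds. Rates satisfying (B1) and (B2) exist by Lemma 3 if $K\ge2$. If $K=1$, the rate $a_1=N$ satisfies them.

As $N\to\infty$, we have $v_n\le N^{-4-4\rho/5+o(1)}$ and $4^K=N^{o(1)}$, uniformly in the stated range. Hence $2^Kv_n\le2^{-K}N^{-4}$ for large $N$, and Theorem 3 applies. □

The case $K=1$ shows that varying the starting times alone does not improve on the order $N^{-4}$ of a common grid.

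### 3.2. Saturation for typical spacings

**Corollary 2.** *Assume (A1) and (A2), and let $\Gamma$ be as in (1). There are absolute constants $N_0,c_2,c_3>0$ such that the following holds. If $N\ge N_0$, $2\le K\le N$, $n\ge N^6$ and $a$ is uniform on $[N/2,N]^K$, then with probability at least $1-2^{-K}-3N^{-1/2}$,*
$$N^{-4}e^{-c_2\Gamma}\ \lesssim\ R(a)\ \lesssim\ N^{-4}e^{-c_3\Gamma}.$$
*The lower bound holds for all $n$, with probability at least $1-1/N$, under any distribution of $a$ allowed in Theorem 2.*

In particular, the lower bound holds with this probability after any prescribed rates are perturbed by independent uniform amounts between zero and one visit per unit time.

**Proof.** Put $\ell=\log N$ and $y=\log(1+K^2/\ell)\le3\ell$, so that $\Gamma=\sqrt{\ell y}$.

For the lower bound, suppose first that $K\le\sqrt\ell$. Then $\Gamma\gtrsim K$, and Theorem 1 suffices. If $K>\sqrt\ell$, then $y\ge\log2$, and we take $d=\lceil\frac12\sqrt{\ell/y}\,\rceil$. This gives $d\le K$ and $d\asymp\sqrt{\ell/y}$. Since $K/\sqrt\ell\le e^{y/2}$, we also have $\log(eK/d)\lesssim y$. Therefore
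$$\ell/d\lesssim\Gamma,\qquad\log K\le d\log(eK/d)\lesssim\Gamma,$$
and Theorem 2 gives the lower bound.

For the upper bound we choose $d$ anew. If $K\le\frac14\sqrt{\log_2N}$, take $(d,L)=(K,1)$. Then (2) holds and $\log Q\gtrsim K\ge\Gamma$. Otherwise take
$$L=\min\big\{\lceil K/\sqrt\ell\,\rceil,\ \lfloor N^{1/16}\rfloor-1\big\},\qquad d=\Big\lfloor\tfrac14\sqrt{\ell/\log(L+1)}\Big\rfloor\ge1.$$
Then $Q^{16d}\le N$. If $L=1$, we have $d<K$. If $L\ge2$, we have $L\le2K/\sqrt\ell$ and $d\le\sqrt\ell/2$. So $dL\le K$ in both cases. Moreover $\log(L+1)\gtrsim y$, whence $\log Q\gtrsim\sqrt{\ell\log(L+1)}\gtrsim\Gamma$.

In all cases $d\le\sqrt\ell$. By Lemma 3 and Theorem 3, with probability at least $1-2^{-K}-2N^{-1/2}$,
$$R(a)\lesssim N^{-4}e^{-c_3\Gamma}+\ell^4\,2^{\sqrt\ell}\,v_n\qquad\text{for all }n\ge N,\tag{9}$$
where we may take $c_3\le1/4$. The first term is then at least $N^{-9/2}$. For $n\ge N^6$ the second is at most $N^{-24/5+o(1)}$. □

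## 4. Comparison with pointwise and linear estimation

Suppose that $\mu=0$ is known. Call an estimator *linear* if it has the form
$$\widehat C(s,t)=w_0(s,t)+\sum_i\sum_{j,l}w_{ijl}(s,t)Y_{ij}Y_{il},$$
where the square-integrable weight functions may depend on the observation times but not on the measurements. This includes the Nadaraya–Watson and local linear covariance estimators of [14], with known mean and bandwidths chosen from the design.

**Theorem 4.** *Assume (A1) and (A2). The following hold for every $n$, every $a$ and every plan.*

(i) *There is a set of lags in $[1/4,3/4]$, of measure at least $1/4$, such that whenever $|s-t|$ lies in this set, every estimator of $C(s,t)$ has worst-case mean squared error $\gtrsim(KN)^{-4}$.*

(ii) *Every linear estimator has worst-case integrated risk $\gtrsim(KN)^{-4}$.*

**Proof.** (i) Let $\delta=1/(16KN)$. The points $u\in[1/4+\delta,3/4-\delta]$ at distance at least $\delta$ from $\Lambda$ form a set of measure at least $1/2-2\delta-2\delta KN\ge1/4$. For such $u$, apply Lemma 1 to $g=\psi\{(\cdot-u)/\delta\}$, with $\psi$ as in the proof of Theorem 2. We have $g(u)=1$ and $W(g)\lesssim\delta^{-2}$.

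(ii) We use the classical dimension argument for widths of octahedra; see [10] and, for its statistical counterpart, [3]. Let $C_0=0$ and
$$C_\nu(s,t)=(4\pi KN)^{-2}\cos\{2\pi\nu(s-t)\},\qquad1\le\nu\le2KN.$$
The $C_\nu$ with $\nu\ge1$ are orthogonal elements of $\mathcal C$ with common squared norm $\beta\asymp(KN)^{-4}$.

Let $E_\nu$ denote expectation under $C_\nu$ given the times. Grouping the weights by lag shows that all the functions $E_\nu\widehat C-E_0\widehat C$ lie in one subspace of dimension at most $KN$. The squared norms of the projections of the $C_\nu$ on this subspace sum to at most $KN\beta$. Hence
$$\frac\beta2\le\frac1{2KN}\sum_{\nu\ge1}\|E_\nu\widehat C-E_0\widehat C-C_\nu\|^2\le2\|E_0\widehat C\|^2+\frac1{KN}\sum_{\nu\ge1}\|E_\nu\widehat C-C_\nu\|^2.$$
Averaging over the times and using Jensen's inequality shows that the worst-case risk is at least $\beta/8$. □

By part (i), a pointwise error of order $h^2$ cannot hold uniformly over $\mathcal C$ and over interior points unless $KNh$ stays bounded away from zero. Here $h$ is the bandwidth of [14], which is required there to satisfy $hN^3\to0$. A uniform version of the extension suggested in [14, Section 4] thus needs the number of spacings to grow. For integrated error, the following corollary says how fast.

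**Corollary 3.** *Assume (A1) and (A2). Fix $\rho,\kappa\in(0,1)$, and let $n=\lceil N^{4+\rho}\rceil$, $K=\lceil N^\kappa\rceil$ and $r_n=(nN^2)^{-2/3}$. Let $a$ be uniform on $[N/2,N]^K$. There are absolute constants $c_4,c_5>0$ such that, as $N\to\infty$:*

(i) *if $\kappa<c_4\rho^2$, then $R(a)/r_n\to\infty$ in probability;*

(ii) *if $c_5\rho^2<\kappa<\rho/6$, then $R(a)/r_n\to0$ in probability;*

(iii) *if $\kappa<\rho/6$, then the worst-case integrated risk of any linear estimator, divided by $r_n$, tends to infinity, whatever the rates and the plan.*

The range in (ii) is nonempty for all sufficiently small $\rho$.

**Proof.** We have $r_n\asymp N^{-4-2\rho/3}$ and $\Gamma\sim\sqrt{2\kappa}\log N$. Part (i) follows from the lower bound of Corollary 2, with $c_4=2/(9c_2^2)$.

For (ii), take $c_5=2/(9c_3^2)$, so that the first term of (9) is $o(r_n)$. The second term is $N^{-4-4(\rho-\kappa)/5+o(1)}$, which is $o(r_n)$ because $\kappa<\rho/6$.

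Part (iii) follows from Theorem 4(ii), since $4\kappa<2\rho/3$. □

## 5. Discussion

Equally spaced designs with subject-specific starting times behave differently from both the common grid and the independent design. The number of observed lags limits pointwise estimation and linear smoothing. The integrated minimax risk can be much smaller, because a difference of two covariances cannot vanish on several unrelated progressions of lags without being small on average. For typical spacings this effect is exponential in $K$ up to the order $\sqrt{\log N}$, and weaker afterwards. In particular, $N^{o(1)}$ typical spacings do not improve the exponent in $N^{-4}$.

The lower bounds use only stationary Gaussian processes. They apply when the mean and the error variance are known, and to designs with exactly $N$ visits. The upper bound does not require stationarity, and it uses Gaussianity only for the moment bound in Bernstein's inequality. Its plan gives each subject between $\lfloor N/2\rfloor$ and $N$ visits.

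Several questions are left open. We have not determined the power of $K$ in Corollary 1 or the sharp constant in the exponent of Corollary 2. Saturation is proved outside an exceptional set of rate vectors, of volume at most $1/N$ in each unit cube. For vectors in that set our lower bound is only that of Theorem 1, so arithmetically structured spacings might prolong the halving beyond $\sqrt{\log N}$. Finally, the constants in our bounds make the gain visible only for very large $N$, and the estimator searches a net of covariance functions. The results describe the information in the design, and a practical estimator that exploits it remains to be developed.
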